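\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Input-space margin of Support Vector Machines with many monotone gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Support Vector Machine maximizes a distance in feature-space. We ask whether
it also maximizes the distance from the training patterns to the decision
surface in input space. For the machines of Buhot and Gordon, whose features are
the input multiplied by $k$ gates $\phi$, we prove that it does to leading order,
and we find the formula that converts one margin into the other. We assume
$\alpha N$ Gaussian patterns of dimension $N$ with random classes, orthonormal
gate directions, and any fixed odd monotone $\phi$ with bounded unit increments.
The limit is $\alpha\to\infty$ with $\limsup\alpha/k<1$ and
$\ln^{10}N\le k\le N^{c_0}$, for a small constant $c_0$. For gates of unit
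variance, the ratio of the two margins tends to $(1+\E\phi'^2)^{-1/2}$. It is
largest for the linear gate, and it vanishes for some continuous gates.
\end{abstract}

\maketitle

Large margins are the usual explanation for the success of {\it Support Vector
Machines} (SVM)~\cite{CV}. A pattern that lies far from the separating hyperplane
should keep its class when it is perturbed. However, the hyperplane lives in
feature-space, whereas perturbations act on the input. A nonlinear feature map
turns a ball of perturbed inputs into a curved, possibly disconnected set, and
the weights that best separate these sets need not be those that best separate
their centers. The relation between the two kinds of robustness was examined
in~\cite{XCM}, and algorithms that aim directly at the input-space margin have
been proposed~\cite{Akaho}.

Buhot and Gordon~\cite{BG} introduced a family of SVMs in which the matter can be
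settled. Their features are copies of the input, each multiplied by a function
$\phi$ of one of its projections, which we call a {\it gate}. The same features
later appeared as gated linear units~\cite{FMS} and as the tangent features of
two-layer networks~\cite{MZ}. Ref.~\cite{BG} computes the feature-space margin
with replicas and studies the effect of weak random noise on the trained machine.
It finds that large margins and continuous gates improve the noise tolerance.
This leaves two questions. What is the largest radius within which {\it every}
perturbation of every training pattern is correctly classified? Could other
weights do better than those of the SVM?

Later work on robustness does not answer them. The law of Bubeck and
Sellke~\cite{BS}, extended to discontinuous classifiers in~\cite{vB}, bounds the
robustness through the number of parameters. For $k$ gates and $\alpha$ patterns
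per input dimension, it suggests a radius of order at most $\sqrt{k/\alpha}$, up
to logarithms, whatever the gate. Bombari, Kiyani and Mondelli~\cite{BKM} proved
a matching order of magnitude for the gradient, at a test point, of an
interpolator with smooth odd gates. Exact asymptotics are known in regression,
for mean square gradients~\cite{DB} and for adversarially trained random
features~\cite{HJ}. The idea closest to ours is due to Chung, Lee and
Sompolinsky~\cite{CLS}. They found with replicas that randomly oriented manifolds
of large dimension are classified like points with an additional margin, given by
their Gaussian mean width. Here the manifolds are imposed by the feature map, and
the weights could exploit their common structure.

We prove that, for Gaussian patterns with random classes, many monotone gates and
fewer patterns than features, they cannot do so at leading order. In the regime
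(\ref{regime}) below, the SVM is asymptotically the most robust machine of its
family. Its input-space margin is obtained from its feature-space margin by
inverting a modulus of continuity of the gate. The two margins are of the same
order exactly when $\phi$ has a square-integrable derivative. For power-law gates
rougher than a square root, the relation has an exponent that varies continuously
with the gate. No replica assumption is used.

The training set consists of $P=\alpha N$ independent standard Gaussian patterns
$\xi^\mu\in\mathbb R^N$, whose classes $\tau^\mu=\pm1$ are independent fair
signs. The $k$ gate directions are orthonormal, so we take them as the first $k$
axes and write $\xi=(\lambda,x)\in\mathbb R^k\times\mathbb R^{N-k}$. The gate
$\phi$ is a fixed odd nondecreasing function, with $\E\phi^2=1$ for a standard
Gaussian argument and $\phi(z+1)-\phi(z)\le L$ for all $z$. It may have jumps,
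and it satisfies $|\phi(z)-\phi(z')|\le L(1+|z-z'|)$. With $g_i=\phi(\lambda_i)$,
the features are $\Phi(\xi)=\{\xi,g_1\xi,\dots,g_k\xi\}$. The output is the sign
of
\begin{equation}
f_J(\xi)=J\cdot\Phi(\xi)=b\cdot\lambda+g^TV\lambda+w\cdot x+g^TWx ,
\qquad J=(b,V,w,W).
\end{equation}
The SVM $J^*$ is the vector of smallest norm with $\tau^\mu f_J(\xi^\mu)\ge1$ for
all $\mu$. Its feature-space margin is $\kappa_{\max}=1/|J^*|$. The {\it
input-space margin} of any $J$ is
\begin{equation}
r(J)=\sup\{r:\ \tau^\mu f_J(\xi)>0\ \text{ for all $\mu$ and all }
|\xi-\xi^\mu|\le r\},
\end{equation}
or zero if $J$ makes a training error. Its best value is $r_{\max}=\sup_Jr(J)$.

The conversion between the margins is governed by a problem with a single gate.
Let $u$ and $\lambda$ be independent standard Gaussian numbers, and define
\begin{equation}
\label{Omega}
\Omega(\rho)=\sup\big\{\E[ud]+\beta:\ \E\eta^2+\beta^2\le\rho^2\big\},
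\qquad d=\phi(\lambda)-\phi(\lambda+\eta).
\end{equation}
The supremum is over numbers $\beta\ge0$ and random shifts $\eta$, which may
depend on $u$ and $\lambda$. The first term is what a perturbation gains by
moving a gate, and the second is what it gains by moving $x$. We write $X\simeq Y$
if $X/Y\to1$ in probability. Our main result is the following.

{\it There is an absolute constant $c_0>0$ such that, for every gate as above, in
the limit $N\to\infty$ with
\begin{equation}
\label{regime}
\alpha\to\infty,\qquad \limsup\alpha/k<1,\qquad \ln^{10}N\le k\le N^{c_0},
\end{equation}
the margins satisfy
\begin{equation}
\label{main}
r(J^*)\simeq r_{\max}\simeq\sqrt k\;\Omega^{-1}\big(\kappa_{\max}/\sqrt k\big).
\end{equation}
Moreover $\kappa_{\max}\simeq\kappa$ for a nonrandom $\kappa$ with}
\begin{equation}
\label{bracket}
(1-o(1))(k/\alpha-1)\le\kappa^2\le(1+o(1))\,k/\alpha .
\end{equation}

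The proof studies the largest drop of the output under a perturbation of size
$r$,
\begin{equation}
D_r^\mu(J)=\sup_{|\xi-\xi^\mu|\le r}\tau^\mu\big[f_J(\xi^\mu)-f_J(\xi)\big],
\end{equation}
which is convex and positively homogeneous in $J$. We write $D_r^\mu(W)$ when only
the block $W$ is present. If the singular values of $W$ are all equal, the drop is
nearly the same for almost all patterns, so that robustness reduces to a condition
on the feature-space margin. We shall see that the SVM is of this type, and that
any robust machine can be replaced by an almost robust one of this type. The
argument is divided into five statements, (A) to (E).

We use the following conventions. We set $\delta=\alpha^{-1/2}$. A bar denotes the
average over the training set, $|\cdot|$ the Euclidean or Frobenius norm, and
$\|\cdot\|$ the operator norm. Constants $c,C>0$ may depend on $\phi$, on
$\limsup\alpha/k$ and on a fixed small $\epsilon$, but exponents of $k$ and $N$
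are absolute. Statements about random quantities hold with probability tending to
one, simultaneously for all $\mu$, and $X\lesssim Y$ means that $X/Y$ is bounded
in probability. A quantity is {\it negligible} if it is at most $k^CN^{-c}$. We
choose $c_0$ so small that negligible quantities are much smaller than the
finitely many powers of $1/k$ that occur. The standard concentration inequalities
that we use are in~\cite{BLM}. They give $|g^\mu|^2\simeq|\lambda^\mu|^2\simeq k$,
$|x^\mu|^2\simeq N$ and $\|\overline{xx^T}\|\le2$.

We start with the function $\Omega$. For $t>0$ let
\begin{equation}
\label{chi}
\chi_t(u,\lambda)=\sup_\eta\Big\{ud-\frac{\eta^2}{2t}\Big\},\qquad
m(t)=\E\chi_t,\qquad 0\le\chi_t\le L|u|+\tfrac12tL^2u^2 .
\end{equation}
Since $\phi$ is monotone, this supremum may be restricted to rational $\eta$.

{\it (A) The function $\Omega$ is an increasing bijection of $[0,\infty)$, and for
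$\rho>0$
\begin{equation}
\label{dual}
\Omega(\rho)=\min_{t>0}\Big\{m(t)+\frac t2+\frac{\rho^2}{2t}\Big\}.
\end{equation}
For all small $\rho$ and all $0<s<1$,}
\begin{equation}
\label{growth}
\rho\le\Omega(\rho)\le C\rho^{2/3},\qquad
\Omega\big((1+s)\rho\big)\ge(1+cs)\,\Omega(\rho).
\end{equation}

Choosing at random between two shifts shows that $\Omega$ is concave in $\rho^2$.
It is finite and nondecreasing, and $\eta=0$ gives $\Omega(\rho)\ge\rho$. Hence it
is strictly increasing. By its definition,
$\sup_\rho[\Omega(\rho)-\rho^2/2t]=m(t)+t/2$. Taking for $1/2t$ a supergradient
with respect to $\rho^2$ gives (\ref{dual}). This is the usual duality of
Wasserstein robust optimization~\cite{BM}. Notice that the optimal $t$ is at most
$2\Omega(\rho)$.

Let $\nu$ be the Stieltjes measure of $\phi$ and $\gamma$ the Gaussian density.
As $\int\gamma(z+y)\,d\nu(z)$ is bounded in $y$,
\begin{equation}
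\label{window}
\E\,\nu[\lambda-h,\lambda+h]\le Ch\qquad(h>0).
\end{equation}
Given $t$ and $u\ne0$, let $\ell(z)$ be the largest $\ell$ with
$\ell^2\le2t|u|\,\nu[z-\ell,z+\ell]$. Then $\ell(z)\le C(\sqrt{t|u|}+t|u|)$. With
$S_t=\{z:|z-\lambda|\le\ell(z)\}$ we claim that
\begin{equation}
\label{sandwich}
\chi_t(u,\lambda)\le|u|\,\nu(S_t)\le
4\big[\chi_{36t}(u,\lambda)+\chi_{36t}(-u,\lambda)\big].
\end{equation}
If $ud>\eta^2/2t$, every $z$ between $\lambda$ and $\lambda+\eta$ has
$\ell(z)\ge|\eta|$ and so belongs to $S_t$. This proves the first inequality. For
the second, let $\ell_*=\sup_{S_t}\ell$. The mass $M$ of
$[\lambda-2\ell_*,\lambda+2\ell_*]$ is at least $\nu(S_t)$ and at least
$\ell_*^2/(2t|u|)$. One of the shifts $\pm3\ell_*$ changes $\phi$ by at least
$M/2$, and it costs $9\ell_*^2/72t\le|u|M/4$. This proves (\ref{sandwich}).

Eqs.~(\ref{window}) and (\ref{sandwich}) give $m(t)\le C\sqrt t$ for $t\le1$.
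Taking $t=\rho^{4/3}$ in (\ref{dual}) yields $\Omega(\rho)\le C\rho^{2/3}$, so
$\Omega$ is also continuous at zero. Next,
\[
\E_\lambda\,\nu(S_t)=\int d\nu(z)\,2\gamma(z)
\int_0^{\ell(z)}\cosh(zy)\,e^{-y^2/2}\,dy .
\]
Multiplying $t$ by $900$ multiplies $\ell$ by at least $30$. If $t|u|\le c$, so
that $30\ell\le1$, the integral is then multiplied by at least $30e^{-1/2}>16$.
The values $|u|>c/t$ contribute $o(t)$ to $m(t)$. Thus (\ref{sandwich}) gives
$m(t)\le m(Kt)/2+o(t)$, with $K=36\cdot900$. Dividing the optimal $t$ in
(\ref{dual}) by $K$, we obtain $\Omega(\rho/\sqrt{2K})\le\Omega(\rho)/2$ for
small $\rho$. Concavity in $\rho^2$ now gives the last inequality in
(\ref{growth}).

We next consider the overlaps between the blocks of the weight vector. In the
replica calculation of~\cite{BG} the $k$ gated blocks have equal norms and no
cross-overlaps. We need this property for the minimizer $\hat J$ of the cost
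function
\begin{equation}
\label{cost}
\mathcal E(J)=|J|^2+A\,\overline{(1-\tau f_J)_+}
+A'\,\overline{(D_r(J)-\tau f_J)_+},
\end{equation}
where $A,A',r\in[0,k^2]$ are nonrandom.

{\it (B) The difference $|\hat J|-\E|\hat J|$ is negligible. There are a number
$\sigma\ge0$ and a matrix $U$ with orthonormal rows such that $\hat b$, $\hat V$,
$\hat W-\sigma U$ and $\hat W\hat w$ are negligible.}

We use the familiar device of a source term. Let $O$ be a 1-Lipschitz function of
$J$ with $O(0)=0$, and put $\mathcal F(s)=\min(\mathcal E+sO)$ for $0\le s\le1$.
Any minimizer has norm at most $k+1$. By convexity,
$\mathcal E(J)\ge\mathcal E(\hat J)+|J-\hat J|^2$, and therefore
\begin{equation}
\label{source}
sO(\hat J)-s^2/4\le\mathcal F(s)-\mathcal F(0)\le sO(\hat J).
\end{equation}
The losses in (\ref{cost}) are nonnegative. Replacing one example by an
independent one thus increases $\mathcal F(s)$ by at most $1/P$ times the loss of
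the old minimizer on the new example. This loss depends on $x$ only through
$w\cdot x$ and $Wx$, so its second moment is at most $k^C$. The Efron--Stein
inequality gives ${\rm Var}\,\mathcal F(s)\le k^C/P$. With $s=P^{-1/4}$,
Eq.~(\ref{source}) shows that the standard deviation of $O(\hat J)$ is at most
$k^CP^{-1/4}$.

Apply this, with Chebyshev's inequality, to $|J|$, to the entries of $b$ and $V$,
and to $|W_i|$, $|W_i\pm W_j|/2$ and $|W_i\pm w|/2$, where $W_i$ is the $i$th row
of $W$. The symmetry $(\tau,x)\to(-\tau,-x)$ reverses $\hat b$ and $\hat V$, so
their means vanish. Permuting the gates shows that the $|\hat W_i|$ have a common
mean $\sigma$. The symmetry $\lambda_i\to-\lambda_i$ reverses $\hat W_i$ and fixes
$\hat w$ and the other rows, so the means of $|\hat W_i\pm\hat W_j|$ and
$|\hat W_i\pm\hat w|$ do not depend on the sign. By polarization,
$\hat W\hat W^T-\sigma^2I$ and $\hat W\hat w$ are negligible. The polar
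decomposition of $\hat W$ provides $U$.

We now collect the properties of the SVM, using a leave-one-out argument of the
kind found in~\cite{EK}. The optimality conditions read
$J^*=\sum_\mu a_\mu\tau^\mu\Phi(\xi^\mu)$ with $a_\mu\ge0$, and
$F:=|J^*|^2=\sum_\mu a_\mu$. Let $J^{(\mu)}$ be the SVM trained without pattern
$\mu$.

{\it (C) The conclusions of (B) hold for $J^*$, and $\kappa_{\max}\simeq\kappa$
with $\kappa$ as in (\ref{bracket}). Furthermore,}
\begin{equation}
\label{svm}
|J^*-J^{(\mu)}|\lesssim\frac{\alpha^{1/10}}{\sqrt{kN}},\qquad
a_\mu\lesssim\alpha^{1/10}\frac FP,\qquad
|w^*|^2\lesssim\alpha^{1/10}\frac Fk .
\end{equation}

For a fixed orthogonal projection $\Pi$, apply the Hanson--Wright inequality first
in $x$ and then in $g$. The two quadratic forms have operator norms at most
$|g|^2$ and $N$. Hence $|\Pi(gx^T)|^2={\rm tr}\,\Pi+o(kN)$ with probability at
least $1-N^{-3}$. It follows that the squared distance from each $\Phi(\xi^\mu)$
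to the span of the others is at least $(1-o(1))(k-\alpha)N$, since this holds
already for the blocks $gx^T$.

The reciprocals of these squared distances are the diagonal entries of $G^{-1}$,
where $G$ is the Gram matrix of the $\Phi(\xi^\mu)$. Exact interpolation of the
classes gives $F\le\tau^TG^{-1}\tau$. The mean of this bound over the classes is
${\rm tr}\,G^{-1}\le(1+o(1))\alpha/(k-\alpha)$. On the other hand,
$1/F\le|\overline{\tau\Phi}|^2$, whose mean is $(1+o(1))k/\alpha$. In particular
$\alpha/k\lesssim F\lesssim\alpha/k$.

Let $v$ be the shortest vector that is orthogonal to the features of the other
patterns and satisfies $\tau^\mu v\cdot\Phi(\xi^\mu)=1$. Then $|v|^2\le C/(kN)$
and $v\perp J^{(\mu)}$. Put $h_\mu=\tau^\mu f_{J^{(\mu)}}(\xi^\mu)$. The vector
$J^{(\mu)}+(1-h_\mu)_+v$ satisfies all the constraints, and $J^{(\mu)}$ is the
shortest point of a convex set that contains $J^*$. Therefore
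\begin{equation}
\label{loo}
|J^*-J^{(\mu)}|^2\le F-|J^{(\mu)}|^2\le C\frac{(1-h_\mu)_+^2}{kN},\qquad
a_\mu=(J^*-J^{(\mu)})\cdot v\le C\frac{(1-h_\mu)_+}{kN}.
\end{equation}
Since $J^{(\mu)}$ is independent of pattern $\mu$, sub-Gaussian tail bounds give
\begin{equation}
\label{cavity}
|h_\mu|\le C\sqrt F\ln N+Ck\,|(b^{(\mu)},V^{(\mu)})| .
\end{equation}
A first consequence is $|h_\mu|\lesssim k$. Thus $J^*-J^{(\mu)}$ is negligible and
$2Pa_\mu\le k^2$. The latter is the optimality condition for $J^*$ to minimize
(\ref{cost}) with $A=k^2$ and $A'=0$, so (B) applies to $J^*$. We take
$\kappa=1/\E|\hat J|$, and the two bounds on means above give (\ref{bracket}). The
last term of (\ref{cavity}) is now known to be negligible. Hence
$1+|h_\mu|\lesssim1+(\alpha/k)^{1/10}\ln N\lesssim\alpha^{1/10}$, and (\ref{loo})
gives the first two bounds in (\ref{svm}).

For the third, let $W^\circ$, $a^\circ_\mu$ and $F^\circ$ refer to the SVM
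restricted to the block $W$. The same argument gives $F^\circ\lesssim\alpha/k$ and
$a_\mu^\circ\lesssim\alpha^{1/10}/(kN)$. The omitted features are
$Q=(\lambda,g\lambda^T,x)$, with $|Q^\mu|^2\le CN$. Using $a^\circ$ in the dual
problem $F=\max_{a\ge0}\{2\sum a_\mu-|\sum a_\mu\tau^\mu\Phi(\xi^\mu)|^2\}$, we
find
\[
|w^*|^2\le|J^*-W^\circ|^2\le F^\circ-F\le
\Big|\sum_\mu a_\mu^\circ\tau^\mu Q^\mu\Big|^2 .
\]
Each block of $\tau Q$ is reversed by one of the symmetries
$(\tau,\lambda)\to(-\tau,-\lambda)$ and $(\tau,x)\to(-\tau,-x)$ of a single
example, and both preserve $\tau gx^T$ and $|Q|$. Given the latter quantities, the
terms of the sum are thus independent and centered. Its square is
$\lesssim N\sum_\mu(a_\mu^\circ)^2\le NF^\circ\max_\mu a_\mu^\circ$, which
completes (C).

We can now estimate the drop. From here on $r=\rho\sqrt k$, where $\rho$ is
nonrandom and $c\delta\le\Omega(\rho)\le C\delta$. In particular $\rho\le C\delta$,
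and $r\ge ck^{-1/4}$ by (\ref{growth}). A perturbation $(\eta,\zeta)$ of
$(\lambda,x)$ changes the gates to $\tilde g=g-d$. Distinguishing whether
$|\eta_i|\le\sqrt\delta$ or not, we have
\begin{equation}
\label{di}
d_i^2\le3L\,\nu[\lambda_i-\sqrt\delta,\lambda_i+\sqrt\delta]
+4L^2\eta_i^2/\delta .
\end{equation}
By (\ref{window}) and Hoeffding's inequality, with probability $1-O(N^{-3})$ all
perturbations of size at most $2r$ of a given pattern satisfy
\begin{equation}
\label{dsmall}
|d|\le C\sqrt k\,\alpha^{-1/8},\qquad |\tilde g|^2=(1+o(1))k .
\end{equation}
With $u=\tau Wx$, the drop of $\tau g^TWx$ is
\begin{equation}
\label{drop}
u\cdot d-\tau\tilde g^TW\zeta .
\end{equation}

{\it (D) If $W$ is independent of pattern $\mu$, then
$D_r^\mu(W)\le(1+\epsilon)\|W\|\,k\,\Omega(\rho)$ with probability
$1-O(N^{-3})$.}

We may take $W$ fixed, with $\|W\|=1$. Let $t\le C\delta$ be optimal in
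(\ref{dual}). The drop (\ref{drop}) is at most
\[
\sum_i\chi_t(u_i,\lambda_i)+\frac t2|\tilde g|^2+\frac{k\rho^2}{2t}.
\]
It remains to show that the sum exceeds $km(t)$ by at most $\epsilon k\Omega/2$.
The vector $u$ is Gaussian, independent of $\lambda$, with covariance at most $I$.
As $\chi_t$ is convex in $u$, Jensen's inequality bounds the exponential moments
of the sum by their values for covariance $I$. In that case the terms are
independent, and for $0<\theta\le1$,
\[
\E e^{\theta\chi_t}\le1+\theta m(t)
+\theta^2\big(\E\chi_t\big)^{1/2}\big(\E\chi_t^3e^{2\chi_t}\big)^{1/2}
\le1+\theta m(t)+C\theta^2\sqrt\delta ,
\]
by (\ref{chi}) and $m(t)\le C\delta$. With $\theta=c\sqrt\delta$, the probability
of failure is at most $\exp(-ck\delta^{3/2})$. This proves (D), because
$k\delta^{3/2}\ge k^{1/4}\gg\ln N$.

The lower bound in (\ref{main}) follows. Choose $\rho$ with
$\sqrt k\,\Omega(\rho)=(1-\epsilon)\kappa$. By subadditivity and (C), up to a
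negligible term,
\[
D_r^\mu(J^*)\le D_r^\mu(W^{(\mu)})
+|J^*-J^{(\mu)}|\,\sup\big(|d|\,|x^\mu|+|\tilde g|\,r\big)+r|w^*| .
\]
By (\ref{svm}) and (\ref{dsmall}), the second term is
$\lesssim\alpha^{1/10-1/8}$ and the third is $\lesssim\alpha^{1/20}/\sqrt k$. Both
tend to zero. The singular values of $W^*$ are equal up to negligible terms, so
$\|W^{(\mu)}\|\le(1+o(1))/(\kappa\sqrt k)$. Statement (D) and a union bound over
the $P\le N^2$ patterns give $D_r^\mu(J^*)\le1-\epsilon^2+o(1)$ for every $\mu$.
As $\tau^\mu f_{J^*}(\xi^\mu)\ge1$, we conclude that
\begin{equation}
\label{lower}
r(J^*)\ge\sqrt k\;\Omega^{-1}\big((1-\epsilon)\kappa/\sqrt k\big).
\end{equation}

The converse concerns weights that depend on the patterns in an arbitrary way, and
so it requires a uniform estimate. Put $r'=(1+\epsilon)r$.

{\it (E) Simultaneously for all $k\times(N-k)$ matrices $U$ with orthonormal
rows,}
\begin{equation}
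\label{uniform}
\overline{\big((1-5\epsilon)k\,\Omega(\rho)-D_{r'}(U)\big)_+}
\le Ck\delta\,\alpha^{-1/4}.
\end{equation}

Take $(\eta,\beta)$ in (\ref{Omega}) with value at least $(1-\epsilon)\Omega$.
Reset $\eta$ to zero when $ud\le\epsilon\Omega\eta^2/\rho^2$, which loses at most
$\epsilon\Omega$. Reset it also when $|u|>\ln\alpha$, which loses $o(\delta)$. Now
$\E[ud]+\beta\ge(1-3\epsilon)\Omega$, and
$\eta^2\le\rho^2ud/(\epsilon\Omega)\le C\delta(1+|\eta|)\ln\alpha$. For large
$\alpha$ this implies
\[
|\eta|\le1,\qquad|d|\le2L,\qquad0\le ud\le2L\ln\alpha,\qquad
\eta^2\le C\rho^2\delta^{-1}\ln\alpha .
\]
Moreover $\E d^2\to0$, by (\ref{di}).

For fixed $U$, the vector $u=\tau Ux$ is standard Gaussian and independent of
$\lambda$. Apply the shift independently to each pair $(u_i,\lambda_i)$. By
Bernstein's inequality,
\[
u\cdot d\ge k\big(\E[ud]-\epsilon\Omega\big),\qquad
\sum_i\eta_i^2\le k\big(\E\eta^2+\epsilon\rho^2\big),\qquad
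|\tilde g|\ge(1-\epsilon)\sqrt k ,
\]
except with probability $\exp(-ck\delta/\ln\alpha)$. Complete the perturbation
with $\zeta=-\tau\beta\sqrt k\,U^T\tilde g/|\tilde g|$. Its size is then at most
$r'$, and the drop (\ref{drop}) is at least $(1-5\epsilon)k\Omega$.

The patterns are independent. The probability that this construction fails for
more than $P\alpha^{-1/4}$ of them is therefore at most
$2^P\exp(-ckN\alpha^{1/4}/\ln\alpha)$. The matrices $U$ have a net of mesh
$1/\alpha$ in operator norm with at most $\exp(CkN\ln\alpha)$ elements, and
$P\le kN$. A union bound proves (\ref{uniform}) on the net. By (\ref{dsmall}) and
$\|\overline{xx^T}\|\le2$, we have
$\overline{|D_{r'}(U)-D_{r'}(U')|}\le Ck\|U-U'\|$, which extends it to every $U$.

Now choose $\rho$ with $\sqrt k\,\Omega(\rho)=(1+7\epsilon)\kappa$, where
$\epsilon<1/20$, and suppose that some unit vector $J$ has $r(J)>r'$. We show that
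this event has vanishing probability. We first check that the outputs of $J$ are
not too small:
\begin{equation}
\label{notsmall}
\overline{|f_J|}\ge k^{-C},\qquad\overline{f_J^2}\le Ck^2 .
\end{equation}
The second bound follows from $|g^\mu|^2,|\lambda^\mu|^2\le2k$ and
$\|\overline{xx^T}\|\le2$, and it holds for every unit vector. For the first,
perturbations of $x$ alone give $|f_J(\xi^\mu)|\ge r|w+W^Tg^\mu|$. The empirical
second-moment matrix of $(1,g)$ differs negligibly from the identity, and
$|w+W^Tg^\mu|\le2\sqrt k\,|(w,W)|$. Hence
$\overline{|f_J|}\ge r|(w,W)|/(4\sqrt k)$. For the remaining part
$q=b\cdot\lambda+g^TV\lambda$, terms with different parities in the $\lambda_i$
are orthogonal, so
\[
\E q^2\ge|b|^2+{\rm Var}(\lambda\phi)\sum_iV_{ii}^2
+\sum_{i<j}\big[V_{ij}^2+V_{ji}^2+2(\E\lambda\phi)^2V_{ij}V_{ji}\big].
\]
Here ${\rm Var}(\lambda\phi)>0$, and $0<\E\lambda\phi<1$ unless
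$\phi(\lambda)=\lambda$. In that case we may assume from the start that $V$ is
symmetric. Thus $\E q^2\ge c|(b,V)|^2$. This quadratic form has $O(k^2)$
variables, so the same bound holds for $\overline{q^2}$. As
$|q(\lambda^\mu)|\le Ck|(b,V)|$, we obtain
$c|(b,V)|/k\le\overline{|q|}\le\overline{|f_J|}+Ck|(w,W)|$. Together these bounds
prove (\ref{notsmall}).

We replace $J$ by the minimizer $\hat J$ of (\ref{cost}) with $A=1$, $A'=k$ and
radius $r'$. The last term of (\ref{cost}) vanishes at $sJ$ for $s>0$. Since
$(1-z)_+\le1-z+z^2$, we have $\mathcal E(sJ)\le1-sk^{-C}+Cs^2k^2$, and so
$\mathcal E(\hat J)\le1-k^{-C}$ with a larger $C$. In terms of the violations
$e^\mu=(D_{r'}^\mu(\hat J)-\tau^\mu f_{\hat J}(\xi^\mu))_+$, this implies
\begin{equation}
\label{viol}
k\,\bar e+k^{-C}\le\overline{|f_{\hat J}|}.
\end{equation}

Let $\sigma$ and $U$ be given by (B). For independent copies of a vector $Z$ and a
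1-Lipschitz function $\psi$ with $\psi(0)=0$, symmetrization and contraction give
\[
\E\sup_{|\theta|\le1}\big|\overline{\psi(\theta\cdot Z)}
-\E\psi(\theta\cdot Z)\big|\le4\sqrt{\E|Z|^2/P}.
\]
We apply this with $Z=gx^T$ and with $Z=\tau x$. Up to negligible terms,
\[
\overline{|g^T\hat Wx|}\lesssim\sigma k\delta,\qquad
\overline{|\hat w\cdot x|}\le|\hat w|,\qquad
\tfrac13|\hat w|\le\overline{(-\tau\hat w\cdot x)_+}
\le\bar e+\overline{|g^T\hat Wx|},
\]
where the last step uses $e\ge(-\tau f_{\hat J})_+$. Combined with (\ref{viol}),
these inequalities yield
\begin{equation}
\label{hat}
\sigma\ge k^{-C},\qquad|\hat w|\lesssim\sigma k\delta,\qquad
\bar e\lesssim\sigma\delta .
\end{equation}

In $D_{r'}^\mu(U)$ we may restrict $\zeta$ to the row space of $U$. On that space
$\hat w$ acts negligibly, by (B) and $\sigma\ge k^{-C}$. Consequently
$\tau^\mu f_{\hat J}(\xi^\mu)\ge\sigma D_{r'}^\mu(U)-e^\mu$, up to errors whose
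mean absolute value over $\mu$ is negligible. Multiply by the SVM coefficients
$a_\mu$ and sum. As $a_\mu\lesssim\alpha^{1/10}F/P$, Eqs.~(\ref{uniform}) and
(\ref{hat}) give
\[
\hat J\cdot J^*\ge(1-5\epsilon-o(1))\,\sigma Fk\,\Omega(\rho).
\]
On the other hand, by (\ref{svm}) and (\ref{hat}), again up to negligible terms,
\[
\hat J\cdot J^*\le|\hat W|\sqrt F+|\hat w|\,|w^*|=(1+o(1))\,\sigma\sqrt{kF}.
\]
Hence $\kappa_{\max}=F^{-1/2}\ge(1-5\epsilon-o(1))(1+7\epsilon)\kappa$. This
contradicts $\kappa_{\max}\simeq\kappa$, and we have proved that
\begin{equation}
\label{upper}
r_{\max}\le(1+\epsilon)\sqrt k\;
\Omega^{-1}\big((1+7\epsilon)\kappa/\sqrt k\big).
\end{equation}
By (\ref{growth}), the ratio of the bounds (\ref{upper}) and (\ref{lower}) is
$1+O(\epsilon)$. As $\epsilon$ is arbitrary, (\ref{main}) is established.

We finally evaluate (\ref{main}) for particular gates. Let
$\mathcal I=\E\phi'(\lambda)^2$ if $\phi$ is locally absolutely continuous, and
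$\mathcal I=\infty$ otherwise. {\it Under the same assumptions, in probability,}
\begin{equation}
\label{sobolev}
\frac{r_{\max}}{\kappa_{\max}}\longrightarrow\frac1{\sqrt{1+\mathcal I}} .
\end{equation}
By (\ref{dual}) it suffices to show that $m(t)/t\to\mathcal I/2$ as $t\to0$. For
smooth functions such expansions are known~\cite{BDOW}. In general, try
$\eta=-tu\psi(\lambda)$ with $\psi$ smooth and compactly supported. At given $u$,
the signed probability of crossing a point $z$ is
$tu\psi(z)\gamma(z)+O(t^2u^2)$. With (\ref{window}) for domination, we get
$\liminf m(t)/t\ge\int\psi\gamma\,d\nu-\E\psi^2/2$. The supremum over $\psi$ is
$\mathcal I/2$.

Conversely, if $\mathcal I<\infty$, then $\chi_t/t\le u^2\phi_*^2/2$, where
$\phi_*(\lambda)=\sup_\eta|d|/|\eta|$. Shifts longer than $1/(1+|\lambda|)$
contribute at most $L(2+|\lambda|)$ to $\phi_*$. Along shorter ones $\gamma$
varies by a bounded factor, so the Hardy--Littlewood maximal inequality, applied
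to $\phi'\sqrt\gamma$, gives $\E\phi_*^2<\infty$. Since
$\chi_t/t\to u^2\phi'^2/2$ almost everywhere, dominated convergence proves
(\ref{sobolev}).

The Gaussian Poincar\'e inequality gives $\mathcal I\ge1$, with equality only for
$\phi(\lambda)=\lambda$. The limit in (\ref{sobolev}) is therefore at most
$1/\sqrt2$, and only the linear gate attains this value. At a fixed load
$0<\alpha/k<1$, the margin $\kappa_{\max}$ is of order one for every gate. If
$\mathcal I=\infty$, the input-space margin nevertheless tends to zero, whatever
the weights.

Its decay is explicit for $\phi\propto{\rm sign}(\lambda)|\lambda|^p$ with
$0\le p<1/2$. Here $|d|\le C\min(|\eta|^p,|\eta||\lambda|^{p-1})$, so
$\chi_1\le C\min(|u|^{2/(2-p)},u^2|\lambda|^{2p-2})$. Thus
$A_p=(2\pi)^{-1/2}\int\E_u\chi_1(u,z)\,dz$ is finite. Rescaling $\lambda$ and
$\eta$ by $t^{1/(2-p)}$ gives $m(t)\simeq A_pt^\omega$, with
$\omega=(1+p)/(2-p)<1$. Minimizing in (\ref{dual}), we obtain
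\begin{equation}
\label{power}
r(J^*)\simeq r_{\max}\simeq
C_p\sqrt k\,\Big(\frac{\kappa_{\max}}{\sqrt k}\Big)^{3/(2+2p)},\qquad
C_p=\frac{\sqrt{2\omega A_p}}{[(1+\omega)A_p]^{3/(2+2p)}} .
\end{equation}
For the cube root, which is continuous, the input-space margin at fixed load
vanishes like $k^{-1/16}$. For $\phi={\rm sign}$ we have
$\chi_1=(2u\,{\rm sign}\,z-z^2/2)_+$ and
$A_0=\frac83(2\pi)^{-1/2}\E|u|^{3/2}$, so that
\begin{equation}
r(J^*)\simeq r_{\max}\simeq
\frac{2^{1/4}\pi}{\sqrt3\,\Gamma(1/4)}\,\frac{\kappa_{\max}^{3/2}}{k^{1/4}}
\approx0.595\,\frac{\kappa_{\max}^{3/2}}{k^{1/4}} .
\end{equation}
For $\alpha\ll k$, Eq.~(\ref{bracket}) gives $\kappa_{\max}\simeq\sqrt{k/\alpha}$
and these formulas are fully explicit. At finite $\alpha/k$ one may insert the
replica value of $\kappa_{\max}$ obtained in~\cite{BG}, which we neither use nor
prove.

To summarize, for monotone gates and Gaussian patterns with random classes, in the
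regime (\ref{regime}), maximizing the feature-space margin also maximizes the
input-space margin to leading order. Training on perturbed patterns cannot improve
it at that order, but the choice of the gate can. The relevant property of the
gate is a square-integrable derivative, which is stronger than continuity. Our
proof does not cover a fixed number of gates, classes given by a teacher, or loads
between $\alpha=k$ and the capacity $2(k+1)$ found in~\cite{BG}. For these loads
the vector $v$ used in (\ref{loo}) is no longer available.

\end{document}
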